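# A short proof that transmission tests in parent-child trios are tests of causality

Claude

*Autonomous unpublished manuscript*

**Abstract:** A heterozygous parent passes on one of two alleles at random, so every informative parent-child trio contains a small experiment. Tang, Cabreros and Storey showed that, for monotone genetic effects, the null hypotheses of the transmission mean test (TMT) and the transmission disequilibrium test (TDT) hold exactly when the child's genotype has no average causal effect. We give a short proof under the same hypotheses. The idea is to measure the trait from the value it would take in a heterozygous child. The expected transmission score then becomes, up to sign, the mean of an absolute value, and the conclusion can be read off. No unconfoundedness lemma, enumeration of mating types, or reduction of the TDT to the TMT is needed. The same identity gives unbiasedness of the TMT statistic with any fixed centering. It also shows that centering at the sample mean introduces a small bias, which we remove.

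**Keywords:** causal inference, parent-child trios, potential outcomes, transmission disequilibrium test, transmission mean test

## 1 Introduction

An association between a genotype and a trait may reflect ancestry or environment and need not be an effect of the genotype. Family data help to separate these explanations because, as Fisher emphasized [1], meiosis assigns alleles at random. The *transmission disequilibrium test* (TDT) uses this randomization by comparing how often heterozygous parents pass each allele to affected children [2]. Its extensions to general traits weight each transmission by the child's centered trait value [3, 4].

The behavior of these statistics under an alternative has traditionally been computed from a penetrance model, one parental mating type at a time [4, 5]. Explicitly causal treatments are more recent. Bates et al. [6] proved that the TDT is valid for a causal null hypothesis without any model for the trait. Veller, Przeworski and Coop [7] showed that a family-based estimate at one locus is an average allelic effect among the children of heterozygotes.

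Tang, Cabreros and Storey [8] introduced the *transmission mean test* (TMT) and proved two equivalences for monotone genetic effects. The TMT parameter vanishes if and only if the average causal effect vanishes (their Theorem 1). The null hypothesis of the TDT holds if and only if the average causal effect vanishes (their Theorem 2). The framework has since been extended to families with several children [9].

The first equivalence is a brief sign argument about potential outcomes. The substantial step is to reach observable quantities. In [8] this is done by deriving independence of the transmitted allele from the potential outcomes, expanding the statistic over both parents and both alleles, and matching a TDT parameter to the TMT parameter (Appendices A.2, A.3, A.11 and A.12 there).

The contribution of this paper is to replace that step with one identity. Let $A\in\{0,1\}$ be a transmitted allele, $G$ the child's genotype, and $\alpha_0\le\alpha_1\le\alpha_2$ the genotype effects. Since $A=1$ forces $G\ge1$ and $A=0$ forces $G\le1$,

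$$(2A-1)(\alpha_G-\alpha_1)=|\alpha_G-\alpha_1|.$$

The remainder of the trait is multiplied by a fair random sign and averages to zero. Subtracting the value of a monotone function at a point of sign change is an old device, familiar from proofs of Chebyshev's association inequality. We are not aware of an earlier use of it for these theorems. The model, the parameters and both equivalences are due to [8], and statement numbers from that work refer to its preprint version.

## 2 Theory and Methods

### 2.1 Data structure

**Trio data.** Consider one biallelic locus in $J$ trios. In trio $j$, the parent on side $s\in\{m,p\}$ has genotype $Z_j^s\in\{0,1,2\}$ and transmits the allele $A_j^s\in\{0,1\}$. The child has genotype $G_j=A_j^m+A_j^p$ and trait $Y_j$. We omit $j$ when discussing a single trio.

Let $N$ be the number of heterozygous parents in the sample. The parameters in [8] are defined given $N$, so we fix a value $N\ge1$ and take all probabilities to be conditional on it. As those definitions require, $\mathbb P(Z^s=1)>0$ on both sides.

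**A heterozygous parent.** Choose a side $s$ by a fair coin, and then draw a trio from its distribution given $Z^s=1$. Write $A$ for the allele transmitted by the chosen parent and $B$ for the allele transmitted by the other parent, so that $G=A+B$. Probability and expectation in this experiment are denoted by $\mathbb P_*$ and $\mathbb E_*$.

### 2.2 Model assumptions and causal effects

**The trait model.** The trait and its potential outcomes with respect to $A$ are

$$Y=\alpha_G+\gamma,\qquad Y(a)=\alpha_{a+B}+\gamma\quad(a=0,1). \tag{1}$$

Here $\alpha_0,\alpha_1,\alpha_2$ are constants. The integrable random variable $\gamma$ may depend on the parental genotypes, and these may depend on each other. Following Definition 2 of [8], the statement $\mathrm{ACE}(G\to Y)=0$, that there is no average causal effect, means $\alpha_0=\alpha_1=\alpha_2$.

**Assumption 1.** *Either $\alpha_0\le\alpha_1\le\alpha_2$ or $\alpha_0\ge\alpha_1\ge\alpha_2$.*

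**Assumption 2.**

*(A) Given $(Z^m,Z^p)$, the alleles $A^m$ and $A^p$ are independent, and $A^s=1$ with probability $Z^s/2$.*

*(B) On each side, $\mathbb P(A^s=1\mid Z^s=1,\gamma)=1/2$.*

**Assumption 3.** $0<\mathbb P_*(B=1)<1$.

These are the hypotheses used in [8]. Assumption 1 is their monotonicity assumption in the form used in their proofs. Assumption 2(A) is Mendelian transmission. Assumption 2(B) is their Assumption 2, which they apply conditionally on $N$. Assumption 3 is invoked, for each side separately, in their proof of Theorem 1.

Averaging Assumption 2 over the other parent's genotype and over the two sides gives

$$\mathbb P_*(A=1\mid B)=\tfrac12,\qquad \mathbb P_*(A=1\mid\gamma)=\tfrac12. \tag{2}$$

### 2.3 The heterozygote as a baseline

Put

$$h(0)=\alpha_1-\alpha_0,\qquad h(1)=0,\qquad h(2)=\alpha_2-\alpha_1.$$

Assumption 1 says that $h(g)=\pm|\alpha_g-\alpha_1|$, with the same sign for every $g$.

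**Lemma 1.** *Under Assumption 2(B), for every constant $c$,*

$$\mathbb E_*[(2A-1)(Y-c)]=\mathbb E_*[h(G)].$$

*Proof.* If $G=0$ then $A=0$, and if $G=2$ then $A=1$. Hence, for all three values of $G$,

$$(2A-1)(Y-c)=h(G)+(2A-1)(\alpha_1+\gamma-c). \tag{3}$$

The last term has mean zero by the second equality in (2). $\square$

### 2.4 The TMT parameter detects causal effects

The TMT parameter (Definition 4 of [8]) is $\delta_{\mathrm{TMT}}=\mathbb E_*[Y(1)-Y(0)]$, and the null hypothesis of the TMT is $\delta_{\mathrm{TMT}}=0$.

**Theorem 1.** *Under Assumptions 1 and 3, $\delta_{\mathrm{TMT}}=0$ if and only if $\mathrm{ACE}(G\to Y)=0$. Under Assumption 2, for every constant $c$,*

$$\delta_{\mathrm{TMT}}=2\,\mathbb E_*[(2A-1)(Y-c)]. \tag{4}$$

*Proof.* By (1), $Y(1)-Y(0)=h(2B)$. Under Assumption 1 this gives $\delta_{\mathrm{TMT}}=\pm\mathbb E_*|\alpha_{2B}-\alpha_1|$. Since $B$ takes both values, this vanishes exactly when $\alpha_0=\alpha_1=\alpha_2$.

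By (2), given $B$, the genotype $G$ equals $2B$ or $1$ with probability $1/2$ each. Thus $2\,\mathbb E_*[h(G)]=\mathbb E_*[h(2B)]=\delta_{\mathrm{TMT}}$, and Lemma 1 gives (4). $\square$

### 2.5 The TDT detects causal effects

Let $Y\in\{0,1\}$, with prevalence $\eta=\mathbb P_*(Y=1)>0$. A heterozygous parent of an affected child has transmitted allele 1 with probability

$$t=\mathbb P_*(A=1\mid Y=1).$$

The null hypothesis of the TDT is $t=1/2$. In [8], where the prevalence is common to both sides, it is written as $\delta_{\mathrm{TDT}}=0$. Their Definition 9 reads $\delta_{\mathrm{TDT}}=2\eta(2t-1)$ in our notation.

**Theorem 2.** *Under Assumptions 1–3, $t=1/2$ if and only if $\mathrm{ACE}(G\to Y)=0$.*

*Proof.* Lemma 1 with $c=0$ gives

$$\eta(2t-1)=\mathbb E_*[(2A-1)Y]=\pm\,\mathbb E_*|\alpha_G-\alpha_1|. \tag{5}$$

By (2), $\mathbb P_*(G=2b)=\tfrac12\mathbb P_*(B=b)>0$ for $b=0,1$. So the right side vanishes exactly when $\alpha_0=\alpha_1=\alpha_2$. $\square$

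This completes the proof of both theorems of [8]. Comparing (4) and (5) also gives their Lemma 11, $\delta_{\mathrm{TDT}}=\delta_{\mathrm{TMT}}$. The arguments never use $N$, so they remain valid if the conditioning on $N$ is dropped from both hypotheses and conclusions. They also allow any positive weights on the two parental sides.

### 2.6 Unbiased estimation

This subsection is not needed for Theorems 1 and 2. Let $H_j$ be the number of heterozygous parents in trio $j$, and put

$$S_j=\sum_{s:\,Z_j^s=1}(2A_j^s-1)=2G_j-Z_j^m-Z_j^p,\qquad d(c)=\frac2N\sum_{j=1}^J S_j(Y_j-c).$$

The second form of $S_j$ shows that $d(c)$ can be computed from unphased genotypes. Up to scale, $d(c)$ is the classical family-based score [3, 4]. As in [8], suppose that, given $N$, the trios are identically distributed and mothers and fathers are equally likely to be heterozygous. The trios need not be independent.

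**Corollary 1.** *Under Assumption 2, $\mathbb E[d(c)]=\delta_{\mathrm{TMT}}$ for every constant $c$.*

*Proof.* Each parent is heterozygous with probability $N/(2J)$, so $\mathbb E[S_j(Y_j-c)]=(N/J)\,\mathbb E_*[(2A-1)(Y-c)]$. Sum over $j$ and apply (4). $\square$

This covers the uncentered and population-centered statistics of [8]. For a dichotomous trait, $d(0)$ is their TDT estimator, with $N$ counted in the population sample before restricting to affected children.

The statistic proposed for use in [8] is $d(\hat\mu)$, where $\hat\mu=N^{-1}\sum_jH_jY_j$. Their Lemma 5 states that it too is exactly unbiased. That statement needs a correction, as Section 3.2 shows. The next lemma supplies one by the leave-one-out device known from randomized experiments [10].

**Lemma 2.** *Let $N\ge3$ and let Assumption 1 hold. Suppose that, given all parental genotypes and all $\gamma_j$, the $2J$ transmitted alleles are independent with Mendelian probabilities. Then*

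$$\mathbb E[d(\hat\mu)]=\lambda\,\delta_{\mathrm{TMT}}\quad\text{for some }\lambda\in\Big[1-\frac2N,\;1-\frac1N\Big],$$

*and the following statistic is exactly unbiased for $\delta_{\mathrm{TMT}}$:*

$$\tilde d=2\sum_{j=1}^J\frac{S_j(Y_j-\hat\mu)}{N-H_j}.$$

The proof is in Appendix A.1. In particular, $\mathbb E[d(\hat\mu)]$ has the sign of $\delta_{\mathrm{TMT}}$ and vanishes exactly when it does, so the causal interpretation of the TMT is unaffected.

## 3 Numerical Results

Both calculations below are exact.

### 3.1 Evaluation of the identity for a dichotomous trait

Take $\mathbb P_*(B=1)=1/4$ and penetrances $\mathbb P_*(Y=1\mid A,B)=\alpha_G$, with $(\alpha_0,\alpha_1,\alpha_2)=(0.1,0.2,0.5)$. Here $\gamma=Y-\alpha_G$ has mean zero given $A$, which is enough for the last term of (3) to have mean zero.

| $(A,B)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ | Mean |
|---|---|---|---|---|---|
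| Probability | 3/8 | 3/8 | 1/8 | 1/8 | |
| $(2A-1)\alpha_G$ | −0.1 | 0.2 | −0.2 | 0.5 | 0.075 |
| $h(G)$ | 0.1 | 0 | 0 | 0.3 | 0.075 |

The change of baseline keeps the mean and removes every negative entry. Direct calculation gives $\delta_{\mathrm{TMT}}=0.15$, $\eta=0.2$ and $t=11/16$, in agreement with (4) and (5).

Monotonicity cannot simply be dropped. With $\mathbb P_*(B=1)=1/2$ and penetrances $(0.1,0.2,0.1)$, the genotype affects the trait, yet $\delta_{\mathrm{TMT}}=0$ and $t=1/2$.

### 3.2 Evaluation of centering at the sample mean

Let every parent be heterozygous, let all transmissions be independent, and let $Y_j=G_j$. All the assumptions hold, with $\delta_{\mathrm{TMT}}=1$, $N=2J$, $S_j=2(G_j-1)$ and $\hat\mu=\bar G$. Since each $G_j$ has variance $1/2$,

$$d(\hat\mu)=\frac2J\sum_{j=1}^J(G_j-\bar G)^2,\qquad \mathbb E[d(\hat\mu)]=1-\frac1J.$$

Thus $d(\hat\mu)$ is biased at every sample size, and the lower bound on $\lambda$ in Lemma 2 is attained. In this example, passing to $\tilde d$ is the usual replacement of $J$ by $J-1$ in a sample variance.

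## 4 Discussion

The first paragraph of our proof of Theorem 1 is the sign argument of [8] in compact form, and we claim nothing new for it. The simplification lies in Lemma 1, which connects the genotype effects directly to the observed trait. With it, Theorem 2 no longer depends on Theorem 1, on the potential outcomes $Y(0)$ and $Y(1)$, or on Lemmas 2, 11 and 12 of [8].

The proof also uses less than an argument through unconfoundedness. Independence of the two parental transmissions enters Theorem 2 only to ensure that both homozygous genotypes occur. If that is assumed directly, the transmissions may be arbitrarily dependent. For instance, if $B=A$, then Lemma 1 gives $\delta_{\mathrm{TDT}}=2\delta_{\mathrm{TMT}}$. The equality of the two parameters then fails under the alternative, while (5) and Theorem 2 still hold.

The additive form of (1) is also inessential. Suppose $Y=Y^{[G]}$, where $Y^{[0]}\le Y^{[1]}\le Y^{[2]}$ are the child's integrable potential outcomes under the three genotypes. Then $(2A-1)(Y-Y^{[1]})=|Y-Y^{[1]}|$. If $A$ is a fair coin independent of $Y^{[1]}$ under $\mathbb P_*$, it follows that

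$$\mathbb E_*[(2A-1)Y]=\mathbb E_*\big|Y-Y^{[1]}\big|.$$

This includes liability threshold models. For a dichotomous trait it identifies $\eta(2t-1)$ as the probability that the child's disease status would have been different had the child been heterozygous.

Like the two theorems of [8], our results concern null hypotheses and expectations. We have not treated variance estimation or the normal approximation used for p-values. Assumption 2(B) can also fail at a marker linked to a different causal variant, so a rejection need not locate the effect at the marker itself [6, 8].

## Appendices

## A Theory

### A.1 Proof of Lemma 2

Let $\mathcal F$ be generated by all parental genotypes and all $\gamma_j$, and put $m_j=\mathbb E[S_jY_j\mid\mathcal F]$. Given $\mathcal F$, the score $S_j$ has mean zero and is independent of $Y_k$ for $k\ne j$. Since

$$Y_j-\hat\mu=\Big(1-\frac{H_j}{N}\Big)Y_j-\frac1N\sum_{k\ne j}H_kY_k,$$

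we obtain

$$\mathbb E[S_j(Y_j-\hat\mu)\mid\mathcal F]=\Big(1-\frac{H_j}{N}\Big)m_j. \tag{A1}$$

The hypotheses of the lemma imply Assumption 2, so (A1) and Corollary 1 give

$$\mathbb E[\tilde d]=\frac2N\sum_j\mathbb E[m_j]=\mathbb E[d(0)]=\delta_{\mathrm{TMT}}.$$

Next, sum (3) with $c=0$ over the heterozygous parents of trio $j$. This gives $S_jY_j=H_jh(G_j)+S_j(\alpha_1+\gamma_j)$, and therefore $m_j=H_j\,\mathbb E[h(G_j)\mid\mathcal F]$. By Assumption 1 the $m_j$ are all nonnegative or all nonpositive, and they vanish unless $H_j\in\{1,2\}$. By (A1),

$$\mathbb E[d(\hat\mu)]=\frac2N\sum_j\mathbb E\Big[\Big(1-\frac{H_j}{N}\Big)m_j\Big],$$

which therefore lies between $(1-2/N)\,\delta_{\mathrm{TMT}}$ and $(1-1/N)\,\delta_{\mathrm{TMT}}$. $\square$
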